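# How stiff can the drift be when a diffusion coefficient is estimated from i.i.d. paths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent copies of a uniformly elliptic scalar diffusion on $[0,1]$, with time step $1/n$. The square of the diffusion coefficient is Hölder of order $\beta>3/2$ and is to be estimated on a compact interval. For $N\asymp n$ and a fixed Lipschitz drift, Ella-Mintsa obtained the rate $(Nn)^{-\beta/(2\beta+1)}$. In the same regime, we let the Lipschitz constant of the unknown drift grow like $(Nn)^{\lambda}$ while its potential stays locally bounded. The minimax rate is unchanged for $\lambda<2-\beta/(4\beta+2)$, although least squares estimators lose uniform consistency once $\lambda>1/2$. Between this threshold and $2$, we find the minimax rate up to a logarithmic factor. Its exponent is piecewise affine in $\lambda$, has infinitely many elbows, and decreases to the positive limit $2\beta/(5\beta+2)$. For $\lambda>2$, no estimator is uniformly consistent. The lower bounds hold whenever $N=O(n)$, and so also for a single path.

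## 1 Introduction

Let $X=(X_t)_{t\in[0,1]}$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0,\tag{1}$$
with $W$ a standard Brownian motion and $b,\sigma$ both unknown. The data are $N$ independent copies $X^1,\dots,X^N$, recorded at the times $i\Delta$, $i=0,\dots,n$, where $\Delta=1/n$. We write $T=Nn$ for the number of observations. The target is $\sigma^2$ on $I=[-1,1]$.

Ella-Mintsa (2023) estimates $\sigma^2$ by ridge regression of the squared increments on the positions. When $N\asymp n$ and $\sigma^2$ is Hölder of order $\beta>3/2$, Corollary 4.2 of that paper gives the rate $T^{-\beta/(2\beta+1)}$. The drift is never estimated. It is assumed to be Lipschitz, and its Lipschitz constant is absorbed into the constants of the risk bound.

This article asks how far that assumption can be relaxed. The question arises for a particle in a rugged energy landscape (Zwanzig, 1988). There the potential has moderate height but oscillates on a very short scale, so the drift has a very large Lipschitz constant. We allow a Lipschitz constant $\Lambda=T^\lambda$, keep the potential locally bounded, and study the minimax risk as a function of $\lambda$.

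**Related works.** For one path, Hoffmann (1999) found the minimax rate over Besov classes. Ella-Mintsa (2025) gives lower bounds of order $T^{-\beta/(2\beta+1)}$, for $\beta>2$ with one path and for $\beta\ge4$ with repeated paths. Ribordy (2026) treats repeated paths in dimension at least two, with a fixed $C^2$ drift. Gobet, Hoffmann and Reiß (2004) and Chorowski (2018) express $\sigma^2$ through the invariant density and an eigenpair of the generator, and thereby cover low-frequency data. In all these works, the drift is fixed or ranges over a class that does not grow with the sample size.

A rapidly oscillating potential slows a diffusion down by an explicit factor (Lifson and Jackson, 1962). Subsampled squared increments then estimate the homogenized coefficient (Pavliotis and Stuart, 2007). That coefficient is the usual target in multiscale inference; see also Abdulle, Pavliotis and Zanoni (2021). Here the target is the coefficient $\sigma^2$ in (1), and the sampling is too coarse to resolve the oscillations. The regression analogue is variance estimation with a rough mean (Shen, Gao, Witten and Han, 2020; Aronow and Lopatto, 2026).

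Several of our tools come from the estimation of functionals. Random bumps go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Priors with matching moments are used by Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Matching moments with a randomly shifted two-frequency signal is an idea from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020). Our estimator corrects a pilot by higher-order U-statistics with truncated products of resolution levels, as in Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). The truncation rule is that of Smolyak (1963).

**Main contribution.** For $0\le\lambda<2$ and integers $k\ge1$, set
$$\rho_k(\lambda)=\frac{1+(k-1)(1-\lambda/2)}{2+\frac1\beta+\frac{k-1}{2k}},\qquad \rho(\lambda)=\min_{k\ge1}\rho_k(\lambda).\tag{2}$$
A direct computation shows that $\rho_{k+1}(\lambda)\le\rho_k(\lambda)$ if and only if $\lambda\ge\lambda_k$, where
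$$\lambda_k=2-\frac{2\beta}{k\,\big((5\beta+2)k+3\beta+2\big)}.\tag{3}$$
Hence $\rho=\rho_k$ on $[\lambda_{k-1},\lambda_k]$, with $\lambda_0=0$. We prove the following under Assumption 2.1, which requires ellipticity, $\beta>3/2$ and a locally bounded potential.

1. For $N=O(n)$ and $\lambda<2$, no estimator converges uniformly faster than $T^{-\rho(\lambda)}$. For $\lambda>2$, no estimator is uniformly consistent.
2. For $N\asymp n$ and $\lambda<2$, a new, non-adaptive estimator attains $T^{-\rho(\lambda)}$ up to a logarithmic factor. There is no such factor when $\lambda<\lambda_1$.
3. The ridge estimators of Ella-Mintsa (2023) on $I$, adaptive or not, lose uniform consistency in the empirical norm once $\Lambda\ge Cn$. For $N\asymp n$, their rate nevertheless remains attainable at $\Lambda=n^{7/2}$, since $\lambda_1>7/4$.

| Lipschitz constant $\Lambda=T^\lambda$ | Square root of the minimax risk |
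|---|---|
| $0\le\lambda<\lambda_1=2-\frac{\beta}{4\beta+2}$ | $T^{-\beta/(2\beta+1)}$ |
| $\lambda_{k-1}\le\lambda\le\lambda_k$, $k\ge2$ | $T^{-\rho_k(\lambda)}$, up to a power of $\log T$ |
| $\lambda=2$ | tends to $0$ |
| $\lambda>2$ | eventually between $c\,e^{-C/(\lambda-2)}$ and $C\,e^{-c/(\lambda-2)}$ |

*Table 1. Results for $N\asymp n$ under Assumption 2.1.*

For $\beta=2$, the elbows are at $\lambda=9/5,\ 31/16,\ 65/33,\dots$ The exponents there are $2/5,\ 3/8,\ 4/11,\dots$, and they tend to $1/3$. In general, the exponent jumps from $2\beta/(5\beta+2)$ to $0$ as $\lambda$ crosses $2$.

**Outline of the paper.** Section 2 fixes the framework. Section 3 states the lower bounds. Section 4 constructs the estimator and bounds its risk. Section 5 concludes, and Section 6 contains the proofs. Four technical lemmas are proved in the appendix.

## 2 Framework and assumptions

Fix $\beta>3/2$, $R>0$, $M>0$ and $0<\sigma_0<1<\sigma_1$. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. For $\Lambda\ge1$, let $\Theta(\Lambda)$ be the set of pairs $(b,\sigma)$ that satisfy the following.

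**Assumption 2.1.**

1. The drift $b$ is $\Lambda$-Lipschitz on $\mathbb R$.
2. We have $\sigma_0\le\sigma\le\sigma_1$, and $\sigma^2$ is $R$-Lipschitz on $\mathbb R$. On $[-2,2]$, the derivative of order $\lfloor\beta\rfloor$ of $\sigma^2$ exists and is $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $R$.
3. The potential $V(x)=\int_0^x 2b/\sigma^2$ satisfies $|V|\le M$ on $[-3,3]$.

Any fixed Lipschitz drift satisfies item 3 for some $M$. When $\Lambda$ grows, a condition of this kind is needed for the paths to explore $I$, as the example $b(x)=-\Lambda x$ shows.

### 2.1 Definitions and notations

Let $\|\cdot\|$ be the $L^2(dx)$ norm, and set
$$\|u\|_{n,N}^2=\frac1{Nn}\sum_{j=1}^N\sum_{i=0}^{n-1}u^2(X^j_{i\Delta}),\qquad \|u\|_n^2=\frac1n\sum_{i=0}^{n-1}\int u^2(x)\,\mathbb P(X_{i\Delta}\in dx).$$
The symbol $\|\cdot\|_*$ stands for any one of these three norms. The minimax risk is
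$$\mathcal R(\Lambda)=\inf_{\widehat\sigma^2}\ \sup_{(b,\sigma)\in\Theta(\Lambda)}\mathbb E\big\|(\widehat\sigma^2-\sigma^2)\mathbf 1_I\big\|_*^2 .$$

The positive constants $c,C$ may change from line to line. They depend only on $\beta,R,M,\sigma_0,\sigma_1$ and on the assumed bounds for $N/n$. Further dependence is shown by a subscript. In particular, $c$ and $C$ never depend on $\Lambda$.

### 2.2 Speed measure and scale function

Write $a=\sigma^2$ and
$$m=e^{V}/a,\qquad s(x)=\int_0^xe^{-V}.\tag{4}$$
On $[-3,3]$, both $m$ and $s'$ lie between $c$ and $C$. The generator is $\mathcal Au=(e^Vu')'/(2m)$, and $s(X)$ is a local martingale.

The process has a continuous symmetric transition density $q_t(x,y)$ with respect to $m(y)\,dy$, which solves $\partial_tq=\mathcal Aq$ (Itô and McKean, 1965, §4.11). We set
$$g(y)=\Delta\sum_{n/2\le i<n}q_{i\Delta}(0,y),\qquad f=mg.\tag{5}$$
For an interval $E$, let $\mathcal N(E)=\#\{1\le i\le n:X_{i\Delta}\in E\}$.

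**Lemma 2.2.** *Under Assumption 2.1, the following hold for $n\ge2$.*

*(a) If $|x|\le2$, $0<r\le1$ and $t>0$, then $\mathbb P_x(\sup_{u\le t}|X_u-x|\ge r)\le2e^{-cr^2/t}$.*

*(b) If $|y|\le2$ and $t\le1$, then $q_t(x,y)\le Ct^{-1/2}$ for all $x\in\mathbb R$. If also $|x|\le2$, then $q_t(x,y)\le Ct^{-1/2}e^{-c(x-y)^2/t}$.*

*(c) On $[-2,2]$, we have $c\le g\le C$, and the first two derivatives of $g$ with respect to the variable $s$ are bounded by $C$.*

*(d) For intervals $E,E'\subset[-2,2]$ and integers $r\ge1$,*
$$\mathbb E\binom{\mathcal N(E)}{r}\le(Cn|E|)^r,\qquad \mathbb E[\mathcal N(E)\mathcal N(E')]\le C\big(n^2|E||E'|+n|E\cap E'|\big).$$

The proof is in the appendix. By (c), we can fix constants $0<f_-<f_+$ such that $f_-\le f\le f_+$ on $[-2,2]$ throughout the model.

## 3 Lower bounds from one or several diffusion paths

### 3.1 A bound for all estimators

**Theorem 3.1.** *Suppose that $n\to\infty$ and $1\le N=O(n)$. For each of the three norms:*

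*(i) if $0\le\lambda<2$, then $\liminf\, T^{2\rho(\lambda)}\,\mathcal R(T^\lambda)>0$;*

*(ii) if $\lambda>2$, then $\liminf\,\mathcal R(T^\lambda)\ge c\,e^{-C/(\lambda-2)}$.*

The proof uses only bounded smooth coefficients with bounded derivatives. They satisfy Assumption 2.1 of Ella-Mintsa (2023) as well.

The exponent $\rho_k$ has the following informal explanation. Ripples of width $h$ and height $\varepsilon$ in the potential require $\Lambda\gtrsim\varepsilon/h^2$. They slow the process down, and the increments cannot separate this effect from a change of $\sigma^2$. The ripples show only in the way the $T$ sample points cluster in space.

We build two random ripple shapes whose correlations agree up to order $k-1$, and whose slowing factors differ by order $\varepsilon^k$. Only groups of at least $k$ points in the same ripple can tell them apart. A change of size $\delta$ in $\sigma^2$ on an interval of length $H$ therefore stays hidden when
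$$\delta\asymp H^\beta\asymp\varepsilon^k,\qquad\varepsilon\asymp\Lambda h^2,\qquad (H/h)(Th)^k\varepsilon^{2k}\lesssim1 .$$
The largest such $\delta$ has order $T^{-\rho_k(\lambda)}$.

### 3.2 A bound for least squares estimators

Set $U^j_i=(X^j_{(i+1)\Delta}-X^j_{i\Delta})^2/\Delta$.

**Proposition 3.2.** *Let $N\ge1$, $n\ge2$ and $\Lambda\ge Cn$, with $C$ large enough. There is a pair in $\Theta(\Lambda)$, with $\sigma\equiv1$, for which the following holds. Suppose that $\widehat\sigma^2$ minimizes $\sum_{j,i}(U^j_i-u(X^j_{i\Delta}))^2$ over a convex set of functions $u$ supported in $I$. The set must contain $0$ and may depend on the data. Then*
$$\mathbb E\|(\widehat\sigma^2-\sigma^2)\mathbf 1_I\|^2_{n,N}\ge c.$$

This covers every basis on $I$, every ridge constraint and every rule for selecting the dimension. In particular, the constants in Theorem 4.1 of Ella-Mintsa (2023) must depend on the drift.

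## 4 Estimation of the diffusion coefficient from repeated diffusion paths

### 4.1 An estimating equation

Let $H\le1/2$ be such that $2/H$ is an integer, and cut $I$ into intervals of length $H$. We define the estimator on one such interval $B$. Let $B^*\subset[-5/4,5/4]$ be the concentric interval of length $2H$. Let $\mathcal P$ be the Legendre basis of the polynomials of degree at most $\lfloor\beta\rfloor$, orthonormal for $H^{-1}\mathbf 1_B\,dx$. Its first element is the constant $1$.

Let $S^j_i$ be the segment joining $X^j_{i\Delta}$ and $X^j_{(i+1)\Delta}$. For a function $\psi$ bounded on $B$, set
$$\mu^j=\Delta\sum_{n/2\le i<n}\delta_{X^j_{i\Delta}},\qquad G^j_\psi(y)=\sum_{n/2\le i<n}\mathbf 1\{y\in S^j_i\subset B^*\}\int_{S^j_i\cap B}\psi .\tag{6}$$
The mean of $\mu^j$ has density $f$. We write $w_\psi=\mathbb EG^j_\psi$, which vanishes outside $B^*$.

**Proposition 4.1.** *Fix $\eta>0$. For $n$ large enough, $H\ge n^{-1/2+\eta}$, every $\Lambda\ge1$ and every $(b,\sigma)\in\Theta(\Lambda)$,*
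$$\Big|\int\frac{w_\psi}{\sigma^2f}-\int_B\psi\Big|\le C H\Delta\,\sup_B|\psi| .$$

The drift does not appear in this equation, and the error does not depend on $\Lambda$. It follows that the coefficients of a local polynomial approximation of $1/\sigma^2$ nearly solve $\mathbf A\mathbf t=\mathbf e$, where
$$\mathbf A=\Big(\frac1H\int\frac{\tilde p\,w_p}{f}\Big)_{p,\tilde p\in\mathcal P},\qquad\mathbf e=(1,0,\dots,0)^\top.\tag{7}$$

### 4.2 Construction of the estimator

Split the paths into two halves. From the first half, take any pilot estimator $\widehat f$ of $f$ with values in $[f_-,f_+]$. Set
$$\gamma=1-f/\widehat f,\qquad\mathcal E_r=\sup_{|y|\le5/4}\mathbb E|\gamma(y)|^{2r}.$$
Fix integers $K\ge1$ and $J\ge0$, and an entry $(p,\tilde p)$. For $0\le k\le K$, let $v_k=(-1)^k\binom{K+1}{k+1}\tilde p\,\widehat f^{\,-k-1}$. The binomial formula gives
$$\sum_{k=0}^Kv_kf^k=\frac{\tilde p}{f}\,(1-\gamma^{K+1}),\qquad\sum_{k=0}^K(k+1)v_kf^k=(K+1)\frac{\tilde p}{\widehat f}\,\gamma^K.\tag{8}$$

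It remains to estimate the powers of $f$. Let $\kappa_h=(2h)^{-1}\mathbf 1_{[-h,h]}$ and $h_\ell=2^{-\ell}\Lambda^{-1/2}$. Let $D_0=\kappa_{h_0}$, and $D_\ell=\kappa_{h_\ell}-\kappa_{h_{\ell-1}}$ for $\ell\ge1$. For measures or functions $\nu_1,\dots,\nu_k$, define
$$\Pi^J_k[\nu_1,\dots,\nu_k]=\sum_{\ell_1+\dots+\ell_k\le J}\ \prod_{r=1}^kD_{\ell_r}*\nu_r,\qquad\Pi_0^J=1.\tag{9}$$
Let $\mathbb U_k$ be the average of
$$\int v_k\,G_p^{j_0}\,\Pi_k^J[\mu^{j_1},\dots,\mu^{j_k}]\,dy\tag{10}$$
over all tuples of distinct paths $(j_0,\dots,j_k)$ from the second half. We set $\widehat{\mathbf A}_{p,\tilde p}=H^{-1}\sum_{k=0}^K\mathbb U_k$.

Finally, let $\widehat{\mathbf t}=\widehat{\mathbf A}^{-1}\mathbf e$, or $\widehat{\mathbf t}=0$ if $\widehat{\mathbf A}$ is singular. On $B$, define $1/\widehat\sigma^2$ as the polynomial $\sum_p\widehat t_p\,p$ truncated to $[\sigma_1^{-2},\sigma_0^{-2}]$.

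### 4.3 Risk bound and rates of convergence

**Theorem 4.2.** *Suppose that $N\asymp n$, and fix $K\ge1$ and $\eta>0$. Let $\Lambda\ge16$, $2^J\le\Lambda^{1/6}$ and $H\ge n^{-1/2+\eta}$. For $n$ large enough and every $(b,\sigma)\in\Theta(\Lambda)$,*
$$\begin{aligned}\mathbb E\|(\widehat\sigma^2-\sigma^2)\mathbf 1_I\|_*^2\le{}&C\big(H^{2\beta}+\mathcal E_{K+1}\big)+C_K\Big(\frac1{TH}+\frac{\mathcal E_K}N\Big)\\&+C_K(J+1)^{2K}\Big(16^{-J}+\frac1T+\sum_{k=2}^K\frac{\Lambda^{(k-1)/2}\,2^{J(k-1)/k}}{H\,T^k}\Big).\end{aligned}$$

The terms $H^{2\beta}$ and $1/(TH)$ are the usual squared bias and variance. The $k$-th term of the sum is the variance caused by groups of $k$ nearby points.

**Corollary 4.3.** *Suppose that $n\to\infty$ and $N\asymp n$. For each of the three norms:*

*(i) if $0\le\lambda<\lambda_1$, then $\mathcal R(T^\lambda)\asymp T^{-2\beta/(2\beta+1)}$;*

*(ii) if $\lambda_1\le\lambda<2$ and $K=\lceil4/(2-\lambda)\rceil$, then for $n$ large enough*
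$$c_\lambda T^{-2\rho(\lambda)}\le\mathcal R(T^\lambda)\le C_\lambda(\log T)^{3K}\,T^{-2\rho(\lambda)};$$

*(iii) if $\lambda>2$, then*
$$c\,e^{-C/(\lambda-2)}\le\liminf\mathcal R(T^\lambda)\le\limsup\mathcal R(T^\lambda)\le C\,e^{-c/(\lambda-2)}.$$

*In particular, $\mathcal R(T^\lambda)\to0$ if and only if $\lambda\le2$.*

## 5 Conclusion

For $N\asymp n$ and a locally bounded potential, the rate of Ella-Mintsa (2023) tolerates a drift with Lipschitz constant $(Nn)^\lambda$ for every $\lambda<\lambda_1$, and for no $\lambda>\lambda_1$. Beyond $\lambda_1$, the risk is governed by near-coincidences of sample points of higher and higher order. Uniform consistency ends at $\lambda=2$.

Several questions remain open. We have not found the rate at $\lambda=2$, nor the exact logarithmic factor in Corollary 4.3(ii). The estimator uses $\beta$, $\lambda$ and the constants of the class. For a single path, we prove only the lower bound.

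## 6 Proofs

### 6.1 Technical results

The three lemmas below are proved in the appendix. We write $\|\xi\|_{1,2}^2=\int_{-2}^2(\xi^2+\xi'^2)$, and we drop the index $j$ when only one path is involved.

**Lemma 6.1.** *Under Assumption 2.1, if $\varphi$ is bounded and supported in $[-2,2]$, then*
$$\mathbb E\Big(\int\varphi\,d\mu\Big)^2\le C\Delta\|\varphi\|^2+C\sup_{\|\xi\|_{1,2}\le1}\Big(\int\varphi\,m\,\xi\Big)^2.$$

**Lemma 6.2.** *Suppose that Assumption 2.1 holds with $\Lambda\ge16$. Let $h\le1/4$ and $2^J\le\Lambda^{1/6}$. If $\xi,\xi_1,\dots,\xi_k$ have norm $\|\cdot\|_{1,2}$ at most $1$, then on $[-5/4,5/4]$,*
$$|\kappa_h*(m\xi)-m\xi|\le C(\Lambda h^2+h^{1/2}),\qquad\Big|\Pi^J_k[m\xi_1,\dots,m\xi_k]-\prod_{r=1}^km\xi_r\Big|\le C_k(J+1)^k4^{-J}.$$

Let $\phi_t$ be the centred Gaussian density with variance $t$.

**Lemma 6.3.** *Let $\tilde m$ be smooth, with $1/4\le\tilde m\le4$ on $\mathbb R$. Suppose that $\tilde m-1=\Psi''+r$, where $\Psi\in W^{2,\infty}(\mathbb R)$. Let $\tilde q_t$ be the transition density, with respect to $\tilde m\,dy$, of the diffusion with generator $(2\tilde m)^{-1}\partial^2$. Then for all $t>0$ and all $x,y$,*
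$$|\tilde q_t(x,y)-\phi_t(y-x)|\le C\big(\|\Psi\|_\infty t^{-3/2}+\|r\|_\infty t^{-1/2}\big).$$

### 6.2 Proofs of Section 3

#### 6.2.1 Proof of Theorem 3.1

By Lemma 2.2(c), $\|u\mathbf 1_I\|_n\ge c\|u\mathbf 1_I\|$. So it suffices to treat the norm of $L^2(\nu)$, where $\nu$ is either Lebesgue measure or the empirical measure that defines $\|\cdot\|_{n,N}$.

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Let $H\ge1/n$ be such that $1/H$ is an integer. Cut $(0,1]$ into blocks $B=(x_B,x_B+H]$, and let $B^\circ=(x_B+H/4,x_B+3H/4]$. For $\theta=(\theta_B)\in\{0,1\}^{1/H}$, set
$$a_\theta(x)=a_0+\delta\sum_B\theta_B\,\chi\big((x-x_B)/H\big).\tag{11}$$
There is $c_0\in(0,1]$ such that $a_\theta$ has the regularity required in Assumption 2.1 whenever $\delta\le c_0H^\beta$.

Given an estimator, let $\widehat\theta_B$ minimize $\int_{B^\circ}(\widehat\sigma^2-a_0-\delta t)^2d\nu$ over $t\in\{0,1\}$. By the triangle inequality,
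$$\int_I(\widehat\sigma^2-a_\theta)^2d\nu\ge\frac{\delta^2}4\,d(\widehat\theta,\theta),\qquad d(\widehat\theta,\theta)=\sum_B\nu(B^\circ)\mathbf 1\{\widehat\theta_B\ne\theta_B\}\in[0,1].\tag{12}$$
We need a version of Assouad's lemma with random weights.

**Lemma 6.4.** *Let $(\mathbb Q_\theta)$ be laws for the data under which $\mathbb E\,\nu(B^\circ)\ge cH$ and $\mathbb E\,\nu(B^\circ)^2\le CH^2$ for all $B$. Let $\mathbb Q^{B,t}$ be the average of the $\mathbb Q_\theta$ with $\theta_B=t$, and let $\tau_B$ be the total variation distance between $\mathbb Q^{B,0}$ and $\mathbb Q^{B,1}$. If $H\sum_B\tau_B\le c^2/(4C)$, then the average over $\theta$ of $\mathbb E_{\mathbb Q_\theta}d(\widehat\theta,\theta)$ is at least $c/4$.*

*Proof.* The average is at least $\frac12\sum_B\int\nu(B^\circ)\,d(\mathbb Q^{B,0}\wedge\mathbb Q^{B,1})$. By the Cauchy–Schwarz inequality, this is at least $\frac12\sum_B(cH-H\sqrt{C\tau_B})$. Jensen's inequality concludes. ∎

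By Lemma 2.2(c) and (d), every law of the model satisfies the two moment conditions.

**Step 1: the exponent $\rho_1$.** Take $b=0$, $a_0=1$ and $\sigma^2=a_\theta$. Let $H\asymp T^{-1/(2\beta+1)}$ and $\delta=\eta H^\beta$, with $\eta\le c_0$. Since $\beta>3/2$ and $N=O(n)$, we have $H^2\ge\Delta$ for large $n$.

The Lamperti transform and Girsanov's theorem give the transition density (Dacunha-Castelle and Florens-Zmirou, 1986)
$$p_\theta(x,y)=\frac{\sigma(x)^{1/2}}{\sigma(y)^{3/2}}\ \phi_\Delta\Big(\int_x^y\frac1\sigma\Big)\,e^{\varrho(x,y)},\qquad|\varrho|\le\Delta\big\|\tfrac18\sigma'^2-\tfrac14\sigma\sigma''\big\|_\infty\le C\delta .$$
Hence $|\log(p_\theta(x,y)/\phi_\Delta(y-x))|\le C\delta(1+(y-x)^2/\Delta)$. So each step has $\chi^2$-divergence at most $C\delta^2$ from a Brownian step. The Kullback–Leibler divergence of the data from Brownian data is therefore at most $CT\delta^2$.

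Under the uniform prior the $\theta_B$ are independent. Writing $\mathsf I$ for mutual information, Pinsker's inequality gives
$$\tfrac12\sum_B\tau_B^2\le\sum_B\mathsf I(\theta_B;\text{data})\le\mathsf I(\theta;\text{data})\le CT\delta^2.$$
Thus $H\sum_B\tau_B\le C\eta$. For small $\eta$, Lemma 6.4 and (12) prove (i) when $\lambda\le\lambda_1$.

**Step 2: ripples with matching correlations.** Fix $k\ge2$. For $l\in\mathbb Z$ and $\vartheta\in[0,\pi]$, let
$$z_l(\vartheta)=\cos\frac{2\pi l}{k^2}+\cos\Big(\frac{2\pi(k-1)l}{k^2}+\vartheta\Big).$$
Let $\omega$ be uniform on $\mathbb Z/k^2\mathbb Z$, and expand a product $z_{l_1+\omega}\cdots z_{l_r+\omega}$ into complex exponentials. Each term has frequency $\alpha+(k-1)\alpha'$ in $\omega$ and carries the factor $e^{\mathrm i\alpha'\vartheta}$, for some integers with $|\alpha|+|\alpha'|\le r$. Its mean vanishes unless $k^2$ divides this frequency.

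If $r<k$, the frequency has modulus less than $k^2$. A nonzero mean then forces $\alpha=-(k-1)\alpha'$, so $k|\alpha'|\le r$ and $\alpha'=0$. Hence *the joint moments of $(z_{l+\omega})_l$ of order less than $k$ do not depend on $\vartheta$.* Also, $\mathbb Ez_\omega=0$.

For every $r$, the function $\vartheta\mapsto\mathbb Ez_\omega(\vartheta)^r$ has nonnegative Fourier coefficients. For $r=k$, the coefficient of $e^{\mathrm i\vartheta}$ is at least $2^{-k}$.

Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/8$ is a small constant depending only on $\sigma_1$ and $M$. Define
$$m_{\vartheta,\omega}(u)=1-\varepsilon\sum_{l=0}^{k^2-1}z_{l+\omega}(\vartheta)\,\chi(2k^2u-l),\qquad 0\le u\le\tfrac12,$$
and extend it to $[0,1]$ by symmetry about $1/2$. This function is smooth and equals $1$ near $0$ and $1$. It has integral $1$, and $|m_{\vartheta,\omega}-1|\le2\varepsilon$. The quantity
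$$\Phi(\vartheta)=\int_0^1\frac{du}{m_{\vartheta,\omega}(u)}=\sum_{r\ge0}\varepsilon^r\,\mathbb E[z_\omega(\vartheta)^r]\int_0^1\chi^r$$
takes the same value for every shift $\omega$, and lies in $[1,(1-2\varepsilon)^{-1}]$. By positivity of the Fourier coefficients, every term of the series is at least as large at $0$ as at $\pi$. The term $r=k$ alone gives
$$\Phi(0)-\Phi(\pi)\ge(\varepsilon/2)^k.\tag{13}$$

**Step 3: the hypotheses.** In (11), take $a_0=\Phi(\pi)$ and $\delta\le(\varepsilon/2)^k$. Tile $\mathbb R$ by the cells $Q=(lh,(l+1)h]$, where $H/(4h)$ is an integer. Let $x_Q$ be the centre of $Q$.

By (13), the equation $\Phi(\vartheta)=a_\theta(x_Q)$ has a solution in $[0,\pi]$. Let $\vartheta_Q$ be the smallest one. Given shifts $\omega=(\omega_Q)$, let $m$ be equal on each cell $Q$ to the rescaled profile $m_{\vartheta_Q,\omega_Q}$. Set
$$\sigma^2=a_\theta,\qquad b=\frac{(a_\theta m)'}{2m},\qquad s(x)=\int_0^x\frac1{a_\theta m}.$$
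Then $V=\log(a_\theta m/a_0)$, so $m$ and $s$ agree with (4) up to constant factors.

For small $\varepsilon_0$, we have $|V|\le M$ and $1\le\sigma\le\sigma_1$. Moreover, $\|b'\|_\infty\le C_k\varepsilon/h^2$, because $\delta\le\varepsilon$ and $h\le H$. Hence $(b,\sigma)\in\Theta(\Lambda)$ provided that
$$\delta\le\min\{c_0H^\beta,(\varepsilon/2)^k\},\qquad h^2\ge C_k\varepsilon/\Lambda.\tag{14}$$
Let $\mathbb P_{\theta,\omega}$ be the law of the data.

**Step 4: homogenization in total variation.** Define a second law $\mathbb Q_{\theta,\omega}$ as follows. Sample $N$ standard Brownian paths at the times $i\Delta$, $i\ge1$, and record the cell of each point. Then redraw all the points independently, each in its own cell, with density $m/h$. We claim that if $h\le T^{-1-\eta}$ for some fixed $\eta>0$, then
$$\sup_{\theta,\omega}\|\mathbb P_{\theta,\omega}-\mathbb Q_{\theta,\omega}\|_{\rm TV}\to0.\tag{15}$$

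On a cell $Q$ we have $a_\theta=a_\theta(x_Q)+O(h)$, with no error outside $(0,1]$. The choice of $\vartheta_Q$ thus gives $\int_Qs'=h+O(h^2)$, again with no error outside $(0,1]$. It follows that $|s(x)-x|\le Ch$ on $\mathbb R$.

The process $s(X)$ has generator $(2\tilde m)^{-1}\partial^2$, where $\tilde m=(m/s')\circ s^{-1}$ takes values in $[1/4,4]$. Since $\int_Qm=h$ and $m$ is symmetric about $x_Q$,
$$\int_{s(Q)}(\tilde m-1)=O(h^2),\qquad\int_{s(Q)}(y-s(x_Q))(\tilde m-1)\,dy=\int_Q(s-s(x_Q))(m-s')=O(h^3).$$
On each interval $s(Q)$, let $r$ be the $L^2$ projection of $\tilde m-1$ onto the affine functions. Then $|r|\le Ch$. The function $\tilde m-1-r$ has two vanishing moments on each $s(Q)$. So it equals $\Psi''$, where $\Psi$ and $\Psi'$ vanish at all the endpoints and $|\Psi|\le Ch^2$.

One step of $X$ from $x$ has density $\tilde q_\Delta(s(x),s(y))\,m(y)$. We apply Lemma 6.3 on the region $|s(y)-s(x)|\le C\sqrt{\Delta\log T}$. Outside it we use Gaussian tail bounds, which hold because $s(X)$ is a martingale with bounded diffusion coefficient. This gives
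$$\int\big|\tilde q_\Delta(s(x),s(y))-\phi_\Delta(s(y)-s(x))\big|\,m(y)\,dy\le C(nh^2+h)\sqrt{\log T}+CT^{-2}.$$

For $x\in Q$ and $y\in Q'$, put $\bar\phi(x,y)=h^{-1}\int_{Q'}\phi_\Delta(u-x_Q)\,du$. Then $\bar\phi(x,y)m(y)\,dy$ is a Markov kernel. Both $\bar\phi(x,y)$ and $\phi_\Delta(s(y)-s(x))$ have the form $\phi_\Delta(y-x+O(h))$. As $h=o(\sqrt\Delta)$, the mean value theorem gives
$$\int\Big(\sqrt{\phi_\Delta(s(y)-s(x))}-\sqrt{\bar\phi(x,y)}\Big)^2m(y)\,dy\le Cnh^2 .$$
Since $nh\le1$, the squared Hellinger distance between the true kernel and $\bar\phi\,m$ is at most $Ch\sqrt{\log T}+CT^{-2}$, uniformly in $x$. Uniform bounds of this kind add up along Markov chains, and the total over the $T$ steps tends to $0$.

Under the kernel $\bar\phi\,m$, the law of the cell labels does not depend on $m$. Given the labels, the points are independent with densities $m/h$. Finally, the last display with $m=1$ and $s(x)=x$ shows that the law of the labels is within $o(1)$ of the law of Brownian labels. This proves (15).

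**Step 5: only $k$-fold coincidences are informative.** Let the $\omega_Q$ be independent and uniform, and let $\mathbb Q_\theta$ be the resulting mixture of the $\mathbb Q_{\theta,\omega}$. Each $B^\circ$ is a union of cells, so $\nu(B^\circ)$ has the same law as for Brownian data. The moment conditions of Lemma 6.4 therefore hold.

Given the labels, different cells are independent. After rescaling, the $r$ points in a cell with phase $\vartheta$ have joint density
$$L_\vartheta(u_1,\dots,u_r)=\mathbb E_\omega\prod_{l=1}^rm_{\vartheta,\omega}(u_l)\ \ge\ 2^{-r}.$$
Expand the product. By Step 2, the terms of degree less than $k$ in $\varepsilon$ do not depend on $\vartheta$. Hence $|L_\vartheta-L_{\vartheta'}|\le2^{r+1}(2\varepsilon)^k\mathbf 1\{r\ge k\}$, and
$$\int\big(\sqrt{L_\vartheta}-\sqrt{L_{\vartheta'}}\big)^2\le8^r(2\varepsilon)^{2k}\,\mathbf 1\{r\ge k\}.$$

Let $\mathcal N_Q$ be the total number of points in a cell $Q\subset(0,1]$. Put $x=(2CTh)^{-1}$, with $C$ the constant of Lemma 2.2(d). That lemma gives
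$$\mathbb E(1+x)^{\mathcal N_Q}\le(1-Cnhx)^{-N}\le2.$$
For large $n$ we have $x\ge8$, so $\mathbb E[8^{\mathcal N_Q}\mathbf 1\{\mathcal N_Q\ge k\}]\le2(8/x)^k$.

Changing $\theta_B$ affects only the $H/h$ cells of $B$. Summing the squared Hellinger distances over these cells and averaging over the labels, we obtain
$$\tau_B^2\le C^k\varepsilon^{2k}H\,T^kh^{k-1}.\tag{16}$$
Suppose that (14) and (15) hold, and that the right side of (16) is below a small constant. Then (12) and Lemma 6.4 give $\mathcal R(\Lambda)\ge(c-o(1))\delta^2$, where $c$ does not depend on $k$. Passing from $\mathbb Q$ to $\mathbb P$ costs only $o(1)$, because $0\le d\le1$.

**Step 6: choice of the parameters.** Let $\lambda_1<\lambda<2$, and choose $k\ge2$ with $\rho_k(\lambda)=\rho(\lambda)<\rho_1$. For a small constant $c_1$, take
$$\delta=c_1T^{-\rho(\lambda)},\qquad\varepsilon=2\delta^{1/k},\qquad H\asymp\delta^{1/\beta},\qquad h\asymp(\varepsilon/\Lambda)^{1/2}.$$
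The implicit constants are chosen, independently of $c_1$, so that (14) and the divisibility conditions hold. By (2), the right side of (16) is at most
$$C_k\,\delta^{2+\frac1\beta+\frac{k-1}{2k}}\;T^{k}\Lambda^{-(k-1)/2}\le C_kc_1^2 .$$
Moreover, $(Th)^{k-1}\asymp(T\delta^{2+1/\beta})^{-1}\asymp T^{\rho(\lambda)/\rho_1-1}$ is a negative power of $T$, so (15) applies. We also have $H\ge1/n$ for large $n$. This proves (i).

Now let $\lambda>2$, and let $k$ be the smallest integer greater than $\lambda/(\lambda-2)$. Take $\varepsilon=\varepsilon_0$, $H=1$, $\delta=c_0(\varepsilon_0/2)^k$, and $h\asymp T^{-\lambda/2}$ satisfying (14). Then (15) applies, and $T^kh^{k-1}\to0$. Hence $\liminf\mathcal R(T^\lambda)\ge c\delta^2$. Since $k\le2+2/(\lambda-2)$, this proves (ii). ∎

#### 6.2.2 Proof of Proposition 3.2

Let $h=\eta\sqrt\Delta$, with $\eta\le1$ a small constant. Take $\sigma=1$, $m(x)=1+\varepsilon_0\sin(2\pi x/h)$ and $b=m'/(2m)$. Then $V=\log m$ and $\|b'\|_\infty\le Cn/\eta^2$.

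The mean of $1/m$ over a period is $1/D$, where $D=(1-\varepsilon_0^2)^{1/2}<1$. So $Y=Ds(X)$ is a martingale with $|Y-X|\le Ch$ and $d\langle Y\rangle_t=D^2m^{-2}(X_t)\,dt$.

The function $D^2m^{-2}-D$ has zero mean against $m$ over a period. Integrating twice, we can write it as $\mathcal Au$, with $u$ periodic and $|u|\le Ch^2$. Itô's formula then gives $\mathbb E_x(Y_\Delta-Y_0)^2=D\Delta+O(h^2)$. For $\eta$ small enough,
$$\mathbb E[U_i^j\mid X^j_{i\Delta}]=D+O(\eta)\le(1+D)/2,\qquad\mathbb E(U^j_i)^2\le C.$$

Let $\langle\cdot,\cdot\rangle$ be the empirical inner product, and let $E=\widehat\sigma^2-\mathbf 1_I$. The contrast of $t\widehat\sigma^2$, $t\in[0,1]$, is smallest at $t=1$. Hence
$$0\le\langle U-\widehat\sigma^2,\widehat\sigma^2\rangle=\langle U-1,\mathbf 1_I\rangle+\langle U-2,E\rangle-\|E\|^2_{n,N}.$$
Taking expectations and using the Cauchy–Schwarz inequality, we get
$$\tfrac{1-D}2\,\|\mathbf 1_I\|_n^2\le C\big(\mathbb E\|E\|_{n,N}^2\big)^{1/2}.$$
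The left side is at least $c$ by Lemma 2.2(c). ∎

### 6.3 Proofs of Section 4

We write $[x,x']$ for the segment joining $x$ and $x'$, in either order. On $B^*\times B^*$, define
$$\pi(dx,dx')=\Delta^{-1}m(x)q_\Delta(x,x')m(x')\,dx\,dx',\qquad F_{\psi,u}(x,x')=\int_x^{x'}\psi\mathbf 1_B\ \int_x^{x'}u .$$
Both are symmetric, and both are extended by zero. By Lemma 2.2(b), for $r\ge0$ and all $y$,
$$\int\mathbf 1\{y\in[x,x']\}\,|x'-x|^r\,d\pi\le C_r\Delta^{(r-1)/2},\qquad\int|x'-x|^r\,d\pi\le C_rH\Delta^{r/2-1}.\tag{17}$$
By (5) and (6),
$$\int u\,G_\psi=\sum_{n/2\le i<n}F_{\psi,u}(X_{i\Delta},X_{(i+1)\Delta}),\qquad\int u\,w_\psi=\int g(x)\,F_{\psi,u}\,d\pi.\tag{18}$$

#### 6.3.1 Proof of Proposition 4.1

We may assume $|\psi|\le1$. Note that $1/(af)=s'/g$. By symmetry, we may replace $g(x)$ by $(g(x)+g(x'))/2$ in (18). A Taylor expansion about the midpoint in the variable $s$, justified by Lemma 2.2(c), gives
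$$\frac{g(x)+g(x')}2\int_x^{x'}\frac{s'}g=s(x')-s(x)+O(|x'-x|^3).$$
By (17), it follows that $\int w_\psi/(af)=\int F_{\psi,s'}\,d\pi+O(H\Delta)$.

For $v\in[x,x']$, we have $|s(x')-s(x)|=|s(x')-s(v)|+|s(x)-s(v)|$. Using symmetry again, we get $\int F_{\psi,s'}\,d\pi=\int_B\psi(v)Z(v)\,dv$, where
$$Z(v)=\frac1\Delta\int_{B^*}\mathbb E_x\Big[2|s(X_\Delta)-s(v)|\,\mathbf 1\{v\in[x,X_\Delta],\ X_\Delta\in B^*\}\Big]m(x)\,dx .$$

Let $\tau$ be the exit time from $[-2,2]$. Let $\mathcal L^v$ be the local time of $s(X)$ at $s(v)$. It is the occupation density of $X$ with respect to $m$, so $\mathbb E_x\mathcal L^v_\Delta=\int_0^\Delta q_t(x,v)\,dt$. For $x\ne v$, Tanaka's formula gives
$$\mathbb E_x\Big[2|s(X_{\Delta\wedge\tau})-s(v)|\,\mathbf 1\{v\in[x,X_{\Delta\wedge\tau}]\}\Big]=\mathbb E_x\mathcal L^v_{\Delta\wedge\tau}.$$

The two bracketed variables are bounded. They coincide unless $\tau\le\Delta$, or the path hits $v\in B$ and then leaves $B^*$ before time $\Delta$. By Lemma 2.2(a) and the strong Markov property, these events have probability at most $Ce^{-cH^2/\Delta}$. By Lemma 2.2(b), we also have $\mathbb E_x[\mathcal L^v_\Delta-\mathcal L^v_{\Delta\wedge\tau}]\le C\,\mathbb P_x(\tau\le\Delta)$. Since $q$ is symmetric,
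$$Z(v)=\frac1\Delta\int_0^\Delta\mathbb P_v(X_t\in B^*)\,dt+O\big(ne^{-cnH^2}\big)=1+O\big(ne^{-cnH^2}\big).$$
As $nH^2\ge n^{2\eta}$, the error is at most $\Delta$ for large $n$. ∎

#### 6.3.2 Proof of Theorem 4.2

The averages of the $G^j_p$ and of the $\mu^j$ both fluctuate at order $N^{-1/2}$, which is larger than the target rate. The second part of the next lemma shows that they fluctuate together.

**Lemma 6.5.** *If $|\psi|\le1$ and $|u|\le1$ on $B^*$, then*
$$\sup_y\mathbb E\,G_\psi(y)^2\le C,\qquad\mathbb E\Big(\int u\,G_\psi-\int\frac{u\,w_\psi}f\,d\mu\Big)^2\le CH\Delta .$$

*Proof.* We have $|G_\psi(y)|\le\sum_iY_i$, where $Y_i=|S_i|\mathbf 1\{y\in S_i\subset B^*\}$ and $n/2\le i<n$. For $r=1,2$, Lemma 2.2(b) gives
$$\mathbb E[Y_i^r\mid X_{i\Delta}=x]\le C\Delta^{r/2}e^{-c(x-y)^2/\Delta}\,\mathbf 1_{B^*}(x).$$
Using that lemma again, we get $\mathbb EY_i^r\le C\Delta^{(r+1)/2}$. For $i'>i$, we also get $\mathbb E[Y_{i'}\mid X_t,\,t\le(i+1)\Delta]\le C\Delta^{1/2}(i'-i)^{-1/2}$. Summing proves the first bound. In particular, $|w_\psi|\le C$.

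For the second bound, let $\varphi_1(x)=\Delta^{-1}\mathbb E_xF_{\psi,u}(x,X_\Delta)$ and $\varphi_2=uw_\psi/f$. Both are bounded by $C$ and supported in $B^*$. By (18), $\int uG_\psi-\int\varphi_1\,d\mu$ is a sum of martingale differences. Its second moment is at most $\int gF_{\psi,u}^2\,d\pi\le CH\Delta$.

Next, let $\|\xi\|_{1,2}\le1$ and $\zeta=\xi/g$, so that $\|\zeta\|_{1,2}\le C$. By (18),
$$\int(\varphi_1-\varphi_2)m\xi=\int g(x)\Big(\int_x^{x'}\psi\mathbf 1_B\Big)\Big(\int_x^{x'}u(y)\big(\zeta(x)-\zeta(y)\big)dy\Big)d\pi .$$
By (17), its modulus is at most
$$C\int|x'-x|^2\int_{[x,x']}|\zeta'|\ d\pi\le C\sqrt\Delta\int_{B^*}|\zeta'|\le C\sqrt{H\Delta}.$$
We conclude by applying Lemma 6.1 to $\varphi_1-\varphi_2$. ∎

**Reduction to the matrix.** The function $a\tilde p$ is bounded and $(C/H)$-Lipschitz on $B^*$. Hence
$$F_{p,\,\tilde p/f}=F_{a\tilde pp,\,1/(af)}+O(|x'-x|^3/H).$$
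By (17), (18) and Proposition 4.1,
$$\mathbf A_{p,\tilde p}=H^{-1}\int_Bap\tilde p+O(\sqrt\Delta/H).$$
So $\|\mathbf A^{-1}\|_{\rm op}\le2/\sigma_0^2$ for large $n$.

Let $\mathbf t$ be the coefficient vector of the Taylor polynomial of $1/a$ of degree $\lfloor\beta\rfloor$ at the centre of $B$. Then $|\mathbf t|\le C$, and the polynomial is within $CH^\beta$ of $1/a$ on $B^*$. Proposition 4.1 gives $\mathbf A\mathbf t=\mathbf e+O(H^\beta+\Delta)$. Therefore
$$\sup_B|\widehat\sigma^2-\sigma^2|\le C\big(\|\widehat{\mathbf A}-\mathbf A\|_{\rm op}+H^\beta+\Delta\big).\tag{19}$$
Indeed, if $\|\widehat{\mathbf A}-\mathbf A\|_{\rm op}\le\sigma_0^2/4$, this follows from $\widehat{\mathbf t}-\mathbf t=\widehat{\mathbf A}^{-1}(\mathbf e-\widehat{\mathbf A}\mathbf t)$. Otherwise, it holds because the left side is bounded.

We now fix an entry and condition on $\widehat f$. We abbreviate $w=w_p$, $G=G_p$, $\Pi_k^J[f]=\Pi_k^J[f,\dots,f]$ and $\epsilon_J=(J+1)^K4^{-J}$. Hoeffding's decomposition writes $\sum_k\mathbb U_k$ as its mean, plus a linear term, plus a remainder.

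**The mean.** We have $\mathbb E\,\mathbb U_k=\int v_kw\,\Pi^J_k[f]$. By Lemma 6.2 with $\xi_r$ proportional to $g$, and by the first identity in (8),
$$\Big|\sum_k\mathbb E\,\mathbb U_k-H\mathbf A_{p,\tilde p}\Big|\le C\int_{B^*}|\gamma|^{K+1}+C_KH\epsilon_J.\tag{20}$$

**The linear term.** It is the centred average, over the second half of the paths, of copies of
$$\mathcal I=\int u\,G+\sum_{k=1}^Kk\int v_kw\,\Pi^J_k[\mu,f,\dots,f],\qquad u=\sum_{k=0}^Kv_k\Pi_k^J[f].$$
By Lemma 6.2, $|u|\le C_K$ on $B^*$. The kernels $D_\ell$ are even, so Lemma 6.5 gives $\mathbb E(\mathcal I-\int\varphi\,d\mu)^2\le C_KH\Delta$, where
$$\varphi=\frac{uw}f+\sum_{k=1}^Kk\sum_{\ell=0}^JD_\ell*\big(v_kw\,\Pi_{k-1}^{J-\ell}[f]\big).$$
This function is supported in $[-3/2,3/2]$. We estimate the two terms of Lemma 6.1.

First, write $\Pi^{J-\ell}_{k-1}[f]=f^{k-1}+O_K(\epsilon_{J-\ell})$. The main parts telescope to $\kappa_{h_J}*(v_kwf^{k-1})$, and the errors are summable in $\ell$. Young's inequality gives $\|\varphi\|^2\le C_KH$.

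Second, let $\|\xi\|_{1,2}\le1$. By Lemma 6.2,
$$\begin{aligned}\int\varphi\,m\xi&=\int\frac{uw}f\,m\xi+\sum_{k=1}^Kk\int v_kw\,\Pi_k^J[m\xi,f,\dots,f]\\&=\int\frac{w\,m\xi}f\sum_{k=0}^K(k+1)v_kf^k+O_K(H\epsilon_J).\end{aligned}$$
By the second identity in (8), the last sum is $O_K(|\gamma|^K)$. Lemma 6.1 now shows that the variance of the linear term is at most
$$\frac{C_K}N\Big(H\Delta+H^2\epsilon_J^2+\Big(\int_{B^*}|\gamma|^K\Big)^2\Big).\tag{21}$$

**The remainder.** Consider a U-statistic with kernel $\mathcal K(X^0,\dots,X^k)$, based on a sample of size of order $N$. The remainder in Hoeffding's decomposition has second moment at most
$$C_k\sum_{S\subset\{0,\dots,k\},\ |S|\ge2}N^{-|S|}\,\mathbb E\,\mathcal K_S^2,\qquad\mathcal K_S=\mathbb E[\mathcal K\mid X^r,\,r\in S].$$
We apply this to each of the at most $(J+1)^k$ terms $(\ell_1,\dots,\ell_k)$ of (10).

We have $|D_\ell|\le2\kappa_{2h_\ell}$, and $|D_\ell*f|\le C$ on $B^*$. For $y,y'\in B^*$, Lemma 2.2(d) gives
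$$\mathbb E\big[(|D_\ell|*\mu)(y)\,(|D_\ell|*\mu)(y')\big]\le C\Big(1+\frac{\mathbf 1\{|y-y'|\le4h_\ell\}}{nh_\ell}\Big).$$
By Lemma 6.5, $\mathbb E|G(y)G(y')|\le C$. We use the independence of the paths, expand the product, and integrate over $y$ and $y'$. This yields
$$\mathbb E\,\mathcal K_S^2\le C_K\Big(H^2+H\sum_{\emptyset\ne S'\subset S\setminus\{0\}}\ \min_{r\in S'}h_{\ell_r}\prod_{r\in S'}\frac1{nh_{\ell_r}}\Big).$$

Let $k'=|S'|$. The levels $\ell_r$, $r\in S'$, sum to at most $J$. After the largest is removed, they sum to at most $J(k'-1)/k'$. So the term indexed by $S'$ is at most $n^{-k'}\Lambda^{(k'-1)/2}2^{J(k'-1)/k'}$. For $k'=1$, this is $1/n\le H$. For $k'\ge2$, we use $N^{-|S|}\le N^{-k'}$. Hence the total remainder has second moment at most
$$C_K(J+1)^{2K}\Big(\frac{H^2}{N^2}+H\sum_{k=2}^K\frac{\Lambda^{(k-1)/2}2^{J(k-1)/k}}{T^k}\Big).\tag{22}$$

**End of the proof.** Add the square of (20) to (21) and (22), divide by $H^2$, and integrate over the pilot. Recall that $N^{-2}\asymp\Delta^2\asymp1/T$. By (19), $\mathbb E\sup_B|\widehat\sigma^2-\sigma^2|^2$ satisfies the bound of the theorem for every $B$.

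The measures that define $\|\cdot\|$ and $\|\cdot\|_n$ give each $B$ a mass of at most $CH$. Summing over $B$ settles these two norms.

For the empirical measure $\nu$, Lemma 2.2(d) shows that $\nu(B)/H$ is an average of $N$ i.i.d. variables with bounded fourth moments. Hence $\mathbb E[\nu(B)\mathbf 1\{\nu(B)>C'H\}]\le CH/N^2$ for a large constant $C'$. Since $\widehat\sigma^2-\sigma^2$ is bounded, these events add at most $C/T$ to the risk. ∎

#### 6.3.3 Proof of Corollary 4.3

The lower bounds are those of Theorem 3.1.

Let $\lambda<2$. Since $\Theta(\Lambda)$ increases with $\Lambda$ and $\lambda_1>3/2$, we may assume $\lambda\ge3/2$. Let $h=T^{-(2+\lambda)/4}$. As pilot, take the average of $\kappa_h*\mu^j$ over the first half of the paths, truncated to $[f_-,f_+]$.

For large $n$ we have $nh\le1$, so Lemma 2.2(d) gives $\mathbb E(\kappa_h*\mu(y))^r\le C_r(nh)^{1-r}$. Rosenthal's inequality and Lemma 6.2 then give
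$$\mathcal E_r\le C_r\big((Th)^{-r}+(\Lambda h^2+h^{1/2})^{2r}\big)\le C_rT^{-r(2-\lambda)/4}.$$
With $K=\lceil4/(2-\lambda)\rceil$, both $\mathcal E_K$ and $\mathcal E_{K+1}$ are $O(1/T)$.

Put $\delta=T^{-\rho(\lambda)}$, and choose
$$H\asymp\delta^{1/\beta},\qquad2^J\asymp\delta^{-1/2}(\log T)^K.$$
Since $\rho<1/2$, we have $2^J\le T^{1/4}\le\Lambda^{1/6}$ for large $n$. Also $H\ge cn^{-2/(2\beta+1)}$, and $2/(2\beta+1)<1/2$ because $\beta>3/2$. So Theorem 4.2 applies.

All the terms outside the sum over $k$ contribute $O(\delta^2)$. Let $d_k$ be the denominator in (2). The $k$-th term of the sum contributes at most
$$C_\lambda(\log T)^{3K}\,\delta^2\,T^{-d_k(\rho_k(\lambda)-\rho(\lambda))}.$$
This proves (ii). If $\lambda<\lambda_1$, then $\rho_k(\lambda)>\rho(\lambda)$ for all $k\ge2$, which proves (i).

Now let $\lambda>2$. Take $\widehat f\equiv f_+$, so that $\mathcal E_r\le(1-f_-/f_+)^{2r}$. Let $K\ge1$ be the largest integer less than $\lambda/(\lambda-2)$. Then $\Lambda^{(k-1)/2}T^{-k}\to0$ for all $k\le K$. For fixed $H$ and $J$, Theorem 4.2 gives
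$$\limsup\mathcal R(T^\lambda)\le C\big(H^{2\beta}+(1-f_-/f_+)^{2K+2}\big)+C_K(J+1)^{2K}16^{-J}.$$
Let $H\to0$ and $J\to\infty$. Since $K+1\ge2/(\lambda-2)$, this proves (iii). Letting $\lambda\downarrow2$ and using the monotonicity of $\mathcal R$, we obtain $\mathcal R(T^2)\to0$. ∎

## Appendix

**Proof of Lemma 2.2.** (a) Until $X$ leaves $[-3,3]$, the local martingale $s(X)$ has bracket at most $Ct$. Since $s'\ge c$ on that interval, the exponential martingale inequality gives the claim.

(b) In the variable $z=\int_0^xm$, the equation $\partial_tu=\mathcal Au$ becomes $\partial_tu=\frac12\partial_z(me^V\partial_zu)$. On $[-3,3]$, this change of variable is uniformly bi-Lipschitz, and $c\le me^V\le C$.

We use the Harnack inequality of Moser (1964). For a nonnegative solution of such an equation in a space-time rectangle, the supremum over a compact subrectangle is at most $C$ times the infimum over a strictly later one. The constant depends only on the ellipticity bounds and on the geometry, and is invariant under parabolic scaling.

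Applying it to $q_\cdot(x,\cdot)$ on $(0,3t)\times(y-\sqrt t,y+\sqrt t)$ gives
$$q_t(x,y)\le C\inf_{|y'-y|\le\sqrt t/2}q_{2t}(x,y')\le Ct^{-1/2}\,\mathbb P_x\big(|X_{2t}-y|\le\sqrt t/2\big).$$
This proves the first bound, and also the second when $|x-y|\le\sqrt t$. Otherwise, we use (a) with $r=|x-y|/4$.

(c) The upper bound follows from (b). By (a), $\mathbb P_0(|X_{t_0}|\le1)\ge1/2$ for a small constant $t_0\le1/4$. So $q_{t_0}(0,y_0)\ge c$ for some $|y_0|\le1$. Harnack's inequality then gives $q_t(0,y)\ge c$ on $[1/2,1]\times[-2,2]$.

On the same set, the spectral theorem and (b) give
$$|\partial_tq_t(0,y)|\le Ct^{-1}\big(q_{t/2}(0,0)\,q_{t/2}(y,y)\big)^{1/2}\le C.$$
Since $d^2q/ds^2=2(m/s')\,\partial_tq$, the second derivative of $g$ in the variable $s$ is bounded. The first derivative is then bounded by interpolation.

(d) By (b), $\sup_x\sum_{i=1}^n\mathbb P_x(X_{i\Delta}\in E)\le Cn|E|$. Both bounds follow by ordering the times and applying the Markov property. Equal times account for the term $n|E\cap E'|$. ∎

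**Proof of Lemma 6.1.** We follow the spectral argument of Kipnis and Varadhan (1986). By Lemma 2.2(b) and the symmetry of $q$, the law of $X_{\lceil n/2\rceil\Delta}$ is at most $C\,m(y)\,dy$ on all of $\mathbb R$. The measure $m\,dy$ is invariant, so
$$\mathbb E\Big(\int\varphi\,d\mu\Big)^2\le C\Delta^2\sum_{n/2\le i,i'<n}\big\langle\varphi,e^{|i-i'|\Delta\mathcal A}\varphi\big\rangle_{L^2(m)}.$$
For $x\ge0$, we have
$$\Delta^2\sum_{i,i'}e^{-|i-i'|\Delta x}\le\min(1,\Delta+2/x)\le\Delta+\frac3{1+x}.$$
By the spectral theorem, the second moment is thus at most $C\Delta\|\varphi\|^2+C\langle\varphi,(1-\mathcal A)^{-1}\varphi\rangle_{L^2(m)}$.

The last inner product is the supremum of $(\int\varphi m\xi)^2$ over those $\xi$ in the form domain with $\int\xi^2m+\frac12\int\xi'^2e^V\le1$. Every such $\xi$ satisfies $\|\xi\|_{1,2}\le C$. ∎

**Proof of Lemma 6.2.** Suppose that $|b(x)|\ge2\sqrt\Lambda$ at some $|x|\le2$. On $[x,x+\Lambda^{-1/2}]$, the drift then keeps its sign and has modulus at least $|b(x)|/2$. This gives $|b(x)|\Lambda^{-1/2}\le2M\sigma_1^2$. Hence $|b|\le C\sqrt\Lambda$ on $[-2,2]$.

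It follows that $(e^V)'=2be^V/a$ is $C\Lambda$-Lipschitz on $[-2,2]$. As $\kappa_h$ is even, $|\kappa_h*e^V-e^V|\le C\Lambda h^2$. Now $m\xi=e^V\cdot\xi/a$, and $\xi/a$ is bounded and $1/2$-Hölder with constant $C$. This proves the first bound.

Write $f_r=m\xi_r$. For $\ell\le J$, the condition $2^J\le\Lambda^{1/6}$ gives $h_\ell^{1/2}\le4^{-\ell}=\Lambda h_\ell^2$. So both $|\kappa_{h_\ell}*f_r-f_r|$ and $|D_\ell*f_r|$ are at most $C4^{-\ell}$. The second bound follows by induction on $k$ from the identity
$$\begin{aligned}\Pi^J_k[f_1,\dots,f_k]-\prod_{r\le k}f_r={}&\sum_{\ell=0}^J(D_\ell*f_k)\Big(\Pi_{k-1}^{J-\ell}[f_1,\dots,f_{k-1}]-\prod_{r<k}f_r\Big)\\&+(\kappa_{h_J}*f_k-f_k)\prod_{r<k}f_r .\end{aligned}$$
∎

**Proof of Lemma 6.3.** Let $\zeta\ne0$ satisfy $|\arg\zeta|\le3\pi/4$. Let $u,v\in W^{1,2}(\mathbb R)$ be the resolvent kernels defined by
$$\zeta\tilde mu-\tfrac12u''=\delta_y,\qquad\zeta v-\tfrac12v''=\delta_x.$$
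Testing the first equation against $\bar u$ gives $|\zeta|\|u\|^2+\|u'\|^2\le C\|u\|_\infty$. Together with $\|u\|_\infty^2\le\|u\|\|u'\|$, this yields
$$\|u\|_\infty\le C|\zeta|^{-1/2},\qquad\|u\|\le C|\zeta|^{-3/4},\qquad\|u'\|\le C|\zeta|^{-1/4}.$$
The same bounds hold for $v$. Hence the measure
$$(uv)''=2\zeta(\tilde m+1)uv+2u'v'-2v(y)\delta_y-2u(x)\delta_x$$
has total variation at most $C|\zeta|^{-1/2}$.

Testing each equation against the other solution gives $u(x)-v(y)=-\zeta\int(\Psi''+r)\,uv$. We integrate by parts twice, which is allowed because $uv$ and $(uv)'$ are integrable and $\Psi\in W^{2,\infty}$. We obtain
$$|u(x)-v(y)|\le C\big(\|\Psi\|_\infty|\zeta|^{1/2}+\|r\|_\infty|\zeta|^{-1/2}\big).$$

Finally, Laplace inversion gives
$$\tilde q_t(x,y)-\phi_t(y-x)=\frac1{2\pi\mathrm i}\int e^{\zeta t}\big(u(x)-v(y)\big)\,d\zeta,$$
where the contour is the boundary of $\{|\arg\zeta|\le3\pi/4,\ |\zeta|\ge1/t\}$. Inserting the previous bound proves the lemma. ∎
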